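# Deep Forests are minimax optimal up to smoothness 2d

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random forest averages labels within leaves, and its risk saturates at the rate $n^{-4/(4+d)}$, however smooth the regression function. Deep Forests (DF) stack forests and pass each prediction to the next layer as a feature. We show that this operation removes the dimension from the saturation rate. We study a cascade of purely random axis-aligned forests, for a smooth regression function with one partial derivative bounded away from zero. Up to logarithmic factors, $L$ layers achieve the rate $n^{-4/(4+d_L)}$, where $d_L\le 1+(d-1)/L$, and $O(\log\log n)$ layers achieve the minimax rate for every Hölder smoothness $2<\beta<2d$. The threshold $2d$ is sharp: no DF with an honest last layer beats $n^{-4/5}$, whatever its depth, width and splitting rule. The derivative condition can be removed by adding a known trend to the labels. For $\beta\lceil\beta/2\rceil\le d$, two wide layers are minimax optimal with neither the condition nor the trend.

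## 1 Introduction

Depth lets neural networks build accurate predictors out of crude units. The Deep Forest algorithm [21] pursues the same goal without backpropagation, using Random Forests (RF) [3] as units. Every layer is fitted to the original labels, and receives the predictions of the previous layer along with the raw features.

It is not clear why this should help. No layer fits residuals, and the final prediction is still an average of labels with nonnegative weights. Arnould, Boyer and Scornet [2] asked how much DF can gain over RF, and by what mechanism. They proved that on a chessboard distribution, a second tree reduces the variance by gathering leaves with similar predictions. They also showed that one such cut is biased on a less structured distribution, and suggested that tree networks are mainly suited to data with repeated patterns.

We show that smoothness is enough structure. Gathering points with similar predictions produces thin leaves that bend along the level sets of the regression function. Averaging in these leaves cancels the leading bias of the previous layer, and the cancellation can be iterated.

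**Related Works.** Besides [2], the theory of DF includes margin bounds [13], a faster rate in the number of trees for a two-layer model [11], and expressiveness results for parity functions [12]. These works do not give minimax rates on smoothness classes.

For a single forest, averaging improves the order of the bias once [1], and Mondrian forests are minimax optimal up to smoothness two, away from the boundary [15]. Higher smoothness has been reached with signed combinations of forests [5], and with smoothers fitted to residuals [4, 6]. A DF performs neither operation.

Several ideas used below have precedents. Splitting on a current prediction underlies boosting with branching programs [14] and level-set boosting [7]. The closest results concern kernel estimators in dimension one. Ruppert and Cline [17] raise the order of a density estimator by iterated transformations, and Park et al. [16] obtain a fourth-order bias by local linear regression on a pilot fit. Kernel smoothing in both the input and a pilot fit is iterated in [20] to preserve jumps. Iteratively flattened neighborhoods are used for single-index models in [9]. We smooth the error between layers to compensate for lost derivatives, a device borrowed from Nash–Moser iteration [8].

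**Contributions.** To our knowledge, we give the first minimax analysis of DF on smoothness classes.

- We bound the risk at every depth. The rate is that of a forest in a dimension $d_L$ which decreases from $d$ to $1$ (Theorem 3).
- We reach the minimax rate for all $2<\beta<2d$, and determine the best exponent attainable by honest DF for every $\beta>2$ (Theorem 3 and Corollary 4).
- We extend the upper bounds to non-monotone functions (Corollary 5 and Proposition 6).

As in the theoretical part of [2], the cut points do not depend on the data. Our upper bounds do not cover CART.

**Agenda.** Section 2 recalls the DF architecture. Section 3 presents the model and the results. The proofs are in the Supplementary Materials.

## 2 Deep Forests

### 2.1 Description

In regression, a tree predicts at $x$ the mean of the labels in the leaf containing $x$. As in [2], an empty leaf predicts zero. A forest is an average of trees. The first layer of a DF consists of forests on the raw features. Each later layer may also cut along the outputs of the previous one, called *encoded features*. The prediction is the average of the forests in the last layer.

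### 2.2 Honest layers

In practice, encoded features are computed by cross-validation [21]. We model this by sample splitting. A forest is *honest* if its partitions are independent of the observations averaged in its leaves. A DF is honest if its last layer is. The partitions of that layer may depend on the other observations in any way, and the earlier layers are unrestricted.

## 3 Theoretical study of a forest cascade

### 3.1 The network architecture

We observe $n$ independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, with $d\ge2$. The law $\mu$ of $X$ is carried by a product $\Omega$ of open intervals, possibly $\mathbb R^d$. Let $r(x)=\mathbb E[Y\mid X=x]$.

**Notations.** We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the norm of $L^2(\mu)$. The norm $\|u\|_{C^s}$ is the largest of the suprema on $\mathbb R^d$ of the derivatives of order at most $\lfloor s\rfloor$ and, if $s\notin\mathbb N$, of the $(s-\lfloor s\rfloor)$-Hölder constants of the top derivatives. Let $\Omega_t$ be the set of points at distance more than $t$ from $\mathbb R^d\setminus\Omega$. The risks are
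$$R(f)=\mathbb E\big[(f(X)-r(X))^2\big],\qquad R_t(f)=\mathbb E\big[(f(X)-r(X))^2\mathbf 1_{X\in\Omega_t}\big].$$
They coincide when $\Omega=\mathbb R^d$.

**A cascade of shifted forests.** The centered trees of [2] produce regular grids. We shift the grids at random, as in [1]. A *random grid of mesh $s$* has cut points $s(\xi+k)$, $k\in\mathbb Z$, with $\xi$ uniform on $[0,1]$.

**Definition 1 (Deep shifted forest).** Fix a nonempty set $J\subset\{1,\dots,d\}$ and meshes $\delta_\ell\le h_\ell$ for $1\le\ell\le L$, with $\delta_1=h_1$. Split the sample into $L$ blocks of size $\lfloor n/L\rfloor$. The output $\hat r_\ell$ of layer $\ell$ is the average of $M$ trees, whose leaf means are computed on block $\ell$.

- **(First layer)** Each tree cuts every raw feature on a random grid of mesh $h_1$.
- **(Layer $\ell\ge2$)** Each tree draws $j$ uniformly in $J$. It cuts the encoded feature $\hat r_{\ell-1}(x)$ on a random grid of mesh $\delta_\ell$, and each raw feature $x_i$, $i\ne j$, on a random grid of mesh $h_\ell$.

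All draws are independent. The predictor is $\hat r_L$.

Each tree after the first layer thus uses $d$ of the $d+1$ available features, always including the encoded one. Only finitely many leaves are nonempty, so it can be stored as a finite binary tree.

### 3.2 Problem setting

**Data generation.** Let $\beta\ge2$ and $B\ge1$.

- **(H1)** The density of $X$ is the restriction to $\Omega$ of a function $p:\mathbb R^d\to(0,\infty)$ with $\|\nabla\log p\|_{C^{\beta-2}}\le B$. Moreover $\mathbb P(|X|>t)\le Be^{-t/B}$ for all $t>0$.
- **(H2)** $\operatorname{Var}(Y\mid X)\le B$, and $r$ extends to $\mathbb R^d$ with $|r(0)|\le B$ and $\|\nabla r\|_{C^{\beta-1}}\le B$.
- **(H3)** $|\partial_jr|\ge1/B$ on $\mathbb R^d$ for every $j\in J$.

Assumption (H1) covers the uniform law on a cube, and independent logistic coordinates on $\mathbb R^d$. With $J=\{1\}$, (H3) asks for monotonicity in one variable. We assume no sparsity, additivity or index structure.

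**How far can leaf averages go?** The following bounds hold for each individual regression function.

**Lemma 1.** *Assume that $r\in L^2(\mu)$ and $\operatorname{Var}(Y\mid X)\ge\sigma^2>0$. Below, $c>0$ depends only on the law of $(X,Y)$.*

1. ***Single forest.*** *Assume (H1)–(H3) with $J=\{1,\dots,d\}$, and that $X$ has independent coordinates with bounded densities. Every honest forest with axis-aligned cuts on the raw features satisfies $R(\hat r)\ge c\,n^{-4/(4+d)}$.*
2. ***Deep Forest.*** *Assume that the law of $r(X)$ is not singular with respect to Lebesgue measure. Every honest DF satisfies $R(\hat r)\ge c\,n^{-4/5}$.*

The first exponent is familiar for purely random forests [1, 15] and serves as a baseline. The second statement applies to every nonconstant $C^1$ function under (H1). The chessboard of [2] escapes it because $r(X)$ takes only two values there.

**What does a layer do?** Call $g:\mathbb R^d\to\mathbb R$ *regular* if $\|\nabla g\|_{C^{\beta-1}}\le2B$ and $|\partial_jg|\ge1/(2B)$ for $j\in J$. Consider a tree on $\mathbb R^d$ with encoded feature $g$ and meshes $\delta,h$. Let $\bar K_gu(x)$ be the mean of $u$ under $p\,dx$ in the leaf of $x$, averaged over the randomization of the tree. This describes a layer with infinitely many observations and trees.

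**Lemma 2.** *Assume (H1). Let $g$ be regular, $0<\delta\le h\le1$ and $2\le s\le\beta$. There is $C=C(d,\beta,B,s)$ such that, for all $u$,*
$$\|\bar K_gg-g\|_{C^{\beta-2}}\le C\delta^2,\qquad \|\bar K_gu-u\|_{C^{s-2}}\le Ch^2\|\nabla u\|_{C^{s-1}}.$$

If the previous layer outputs $g=r+u$, the new error is
$$\bar K_gr-r=(\bar K_gg-g)+(u-\bar K_gu).\tag{1}$$
The layer multiplies the old error by $h^2$, at the cost of two derivatives, and adds a new error of order $\delta^2$. Its variance is of order $1/(n\delta h^{d-1})$. We therefore keep the volume $\delta h^{d-1}$ fixed, and make the leaves thinner and wider from one layer to the next.

### 3.3 Main results

Define
$$d_L=\frac1{1-(1-1/d)^L}.$$
Then $d_1=d$, and $d_L\le1+(d-1)/L$ by Bernoulli's inequality.

**Theorem 3 (Risk of a deep shifted forest).** *Assume (H1)–(H3) and $M\ge n$.*

1. ***Fixed depth.*** *Let $\beta\ge2L$. For meshes depending only on $(n,d,L)$,*
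$$R_{t_n}(\hat r_L)\le C^L(\log n)^{d+2}\,n^{-4/(4+d_L)}.$$
2. ***Growing depth.*** *Let $2<\beta<2d$. For a depth $L=O(\log\log n)$ and meshes depending only on $(n,d,\beta)$,*
$$R_{t_n}(\hat r_L)\le(\log n)^C\,n^{-2\beta/(2\beta+d)}.$$

*Here $C=C(d,\beta,B)$, and $t_n$ is a negative power of $n$. The bounds hold for $n$ large enough, uniformly over the distributions satisfying (H1)–(H3). When $\Omega=\mathbb R^d$, they bound the full risk $R$.*

Take logistic coordinates and any distribution as in the first part of Lemma 1, with $\beta\ge4$. Two layers of random trees then converge polynomially faster than every honest axis-aligned forest, even one whose cuts are chosen with knowledge of $r$. The first layers bring the largest gains, in line with the experiments of [2]. For $d=10$, the exponents are as follows.

| Layers $L$ | 1 | 2 | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
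| $4/(4+d_L)$ | 0.29 | 0.43 | 0.52 | 0.62 | 0.72 | 0.80 |

The threshold $2d$ arises as follows. The error $\delta^2$ created by a layer has $\beta-2$ derivatives, so later layers can reduce it to about $\delta^2h^{\beta-2}$. At fixed volume, multiplying $h$ by $\kappa$ multiplies this quantity by $\kappa^{\beta-2d}$. Flattening the leaves is thus harmless when $\beta<2d$. At $\beta=2d$, the minimax rate equals the barrier $n^{-4/5}$ of Lemma 1.

**Corollary 4 (Optimal exponent of honest DF).** *Let $X$ have independent standard logistic coordinates, and let $Y-r(X)$ be standard Gaussian and independent of $X$. Let $\beta>2$, let $B$ be large enough, and let $\mathcal F$ be the class of functions satisfying (H2) and (H3). The supremum of the exponents $\alpha$ for which some sequence of honest DF satisfies $\sup_{r\in\mathcal F}R(\hat r)=O(n^{-\alpha})$ is*
$$\min\Big(\frac{2\beta}{2\beta+d},\ \frac45\Big).$$

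We now remove (H3). Let $S_j=\log(X_j/(1-X_j))$. A cut along $S_j$ is a cut along $X_j$.

**Corollary 5 (Non-monotone functions).** *Let $X$ be uniform on $(0,1)^d$, $\|r\|_{C^\beta}\le B$ and $\operatorname{Var}(Y\mid X)\le B$. Both rates of Theorem 3 hold, under the same conditions on $\beta$ and $M$, in each of the following cases.*

1. ***Known trend.*** *Train the cascade on the inputs $S$ and the labels $Y+(B+1)\sum_jS_j$, then subtract the trend from its output. The rates hold for the full risk $R$, uniformly in $r$.*
2. ***Unmodified labels.*** *Assume that $\partial_1r\ne0$ almost everywhere, and let $\gamma>0$. Let every tree first cut the domain into $k^d$ equal cubes, then follow Definition 1 with $J=\{1\}$ in each cube. For a large enough fixed $k$, the rates hold for the risk restricted to a fixed set of probability at least $1-\gamma$. The constants depend on $r$, $\gamma$ and $k$.*

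The second statement covers every real analytic function that depends on $x_1$.

It is observed in [2] that wider layers reduce the depth needed. For moderate smoothness, two layers are indeed enough.

**Proposition 6 (Risk of a wide two-layer network).** *Let $X$ be uniform on $(0,1)^d$, $Y\in[0,1]$ and $\|r\|_{C^\beta}\le B$. Put $F=\lceil\beta/2\rceil$ and $h=n^{-1/(2\beta+d)}$, and assume $F\beta\le d$. On half of the sample, train $F$ first-layer forests of $M\ge n$ trees on the inputs $S$, with meshes $h,2h,\dots,Fh$. On the other half, train one centered tree that cuts the $F$ encoded features into cubes of side in $(h^\beta/2,h^\beta]$. For $n$ large enough,*
$$R(\hat r)\le C(\log n)^{d+2}\,n^{-2\beta/(2\beta+d)}.$$

The second layer learns implicitly the extrapolation across scales that [5] performs with signed weights.

## 4 Conclusion

Stacking improves the convergence rate of forests on ordinary smooth functions. A forest can exploit two derivatives, whereas a cascade of forests can exploit up to $2d$, and no honest cascade can exploit more. The mechanism is the gathering of similar predictions identified in [2]. Repeated with thinner and thinner leaves, it reduces the bias while keeping the variance essentially unchanged.

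Several questions remain open. We do not know whether $d_L$ is optimal at intermediate depths. For large $\beta$, our global bounds need either (H3) or a trend. Finally, the meshes are tuned to $\beta$, and it would be valuable to know whether greedy splits find comparable leaves by themselves.

---

# Supplementary Materials

Unless stated otherwise, $C$ depends only on $(d,\beta,B)$ and may change from line to line. A constant $C_A$ may also depend on $A$.

## S1 Technical results on Hölder functions and leaf averages

We use three standard facts, for $0\le s\le s'\le\beta$ (see [8, Appendix A]). Their constants may depend on $s$ and $s'$, of which we use finitely many values.

- **(F1)** Products and exponentials preserve bounded sets of $C^s$. So do reciprocals of functions bounded away from zero.
- **(F2)** Let $\Psi$ be a diffeomorphism of $\mathbb R^d$ with $\|D\Psi\|_{C^{\beta-1}}$ and $\|D(\Psi^{-1})\|_{C^0}$ bounded. Then $\|D(\Psi^{-1})\|_{C^{\beta-1}}$ is bounded, and composition with $\Psi$ or $\Psi^{-1}$ is bounded on $C^s$.
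- **(F3)** There are mollifiers $\mathcal S_\tau$, $0<\tau\le1$, such that
$$\|u-\mathcal S_\tau u\|_{C^0}\le C\tau^s\|u\|_{C^s},\qquad\|\mathcal S_\tau u\|_{C^{s'}}\le C\tau^{s-s'}\|u\|_{C^s}.$$

Fix meshes $0<\delta\le h\le1$. Let $\Theta$ denote the randomization of a tree, that is, the index $j$ and the shifts. For an encoded feature $Z:\Omega\to\mathbb R$, let $P_Z$ be the conditional expectation under $\mu$ given the leaf, and let $K_Z=\mathbb E_\Theta P_Z$. Both are contractions of $L^2(\mu)$. For regular $g$, let $\bar P_g$ be the leaf mean on $\mathbb R^d$ under $p\,dx$, so that $\bar K_g=\mathbb E_\Theta\bar P_g$.

**Lemma S1 (Sampling error).** *Assume (H1) and (H2). Let $Z,w$ be fixed functions with $|Z-r-w|\le A$ on $\Omega$. Let $\hat r$ be a layer with encoded feature $Z$, trained on $N\le n$ observations, where $n\ge3$. Then*
$$\mathbb E\|\hat r-K_Zr\|^2\le C_A\Big(\frac{(\log n)^{d+2}}{N\delta h^{d-1}}+\frac1M+\|w\|^2\Big).$$
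*The same bound holds for the first layer, with $\delta=h$ and $w=0$.*

*Proof.* Since $|r(x)|\le C(1+|x|)$, (H1) gives $\|r\|\le C$. The average of $M$ independent copies of $P_Zr$ is therefore within $C/M$ of $K_Zr$ in mean square. By convexity, it remains to compare one tree with $P_Zr$, for fixed $\Theta$.

Choose $\rho=C_A\log n\ge\max(A,1)$ such that
$$\mathbb P(|X|>\rho)+\mathbb P(|r(X)|>\rho)+\|r\mathbf 1_{|r|>\rho}\|^2\le C/n.$$
Write $Y=Y'+r(X)\mathbf 1_{|r(X)|>\rho}$. The tree is linear in the labels, and the second term contributes at most $C/n$ by Jensen's inequality.

We have $\mathbb E[Y'^2\mid X]\le C\rho^2$. Given that a leaf $c$ contains $N_c\ge0$ observations, its mean of $Y'$ thus has mean squared error at most $C\rho^2/(N_c+1)$. As $N_c$ is binomial, $\mathbb E[1/(N_c+1)]\le1/(N\mu(c))$. The total error for $Y'$ is at most
$$C\rho^2\sum_c\min\big(\mu(c),1/N\big).\tag{2}$$
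At most $C\rho^d/(\delta h^{d-1})$ leaves meet $\{|x|\le\rho,\ |Z|\le3\rho\}$. The others have total mass at most
$$\mathbb P(|X|>\rho)+\mathbb P(|r(X)|>\rho)+\mathbb P(|w(X)|>\rho)\le C/n+\|w\|^2/\rho^2.$$
Inserting these bounds in (2) gives the result. For the first layer, count the leaves meeting $\{|x|\le\rho\}$. ∎

## S2 Proof of Lemma 1

We relate the bias to the variance of $r$ within leaves, as [19] does for single trees. We then apply the Cauchy–Schwarz inequality to the forest weights, as in [10].

### S2.1 A general bound

Suppose that there are a pseudo-distance $\varrho$, constants $\kappa,D>0$ and a set $G$ with $a=\mu(G)>0$ such that:

- (a) in every leaf $c$, two independent points drawn from $\mu(\cdot\mid c)$ satisfy $\mathbb E[\varrho^2]\le\kappa\operatorname{Var}(r\mid c)$;
- (b) for $x\in G$ and $s>0$, we have $|r(x)|\ge1/\kappa$ and $\mathbb P(\varrho(x,X)\le s)\le\kappa s^D$.

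We show that $R=R(\hat r)$ is at least a constant times $n^{-4/(4+D)}$.

Write $\hat r(x)=\sum_{i\le N}W_i(x)Y_i$, where $N\le n$, $W_i\ge0$ and $\sum_iW_i\le1$. Conditioning on the partitions and the inputs, honesty gives
$$R\ge\sigma^2\,\mathbb E\sum_iW_i(X)^2.\tag{3}$$

Let $m_c$ be the mean of $r$ in the leaf $c$, and let $\pi_c=(1-\mu(c))^N$. Given the partitions, the expected prediction of a tree in $c$ is $(1-\pi_c)m_c$. Hence, averaging also over the trees,
$$\mathbb E\sum_c\mu(c)\big[\operatorname{Var}(r\mid c)+\pi_cm_c^2\big]=\langle r,\,r-\mathbb E\hat r\rangle\le\|r\|\sqrt R=:\Delta.$$
Together with (a), this yields
$$\mathbb E\Big[\Big(1-\sum_iW_i(X)\Big)r(X)^2\Big]\le\Delta,\qquad\mathbb E\sum_iW_i(X)\varrho(X,X_i)^2\le\kappa\Delta.$$
By (b) and Markov's inequality, for every $s>0$,
$$\mathbb E\Big[\mathbf 1_{X\in G}\sum_iW_i(X)\mathbf 1_{\varrho(X,X_i)\le s}\Big]\ge a-\kappa^2\Delta-\kappa\Delta/s^2.$$
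By the Cauchy–Schwarz inequality, (3) and (b), the left side is at most $(n\kappa s^DR)^{1/2}/\sigma$. In particular $R>0$.

If $\kappa^2\Delta>a/4$, then $R$ is bounded below by a constant. Otherwise, take $s^2=4\kappa\Delta/a$. We get $a^2\sigma^2/4\le n\kappa s^DR$. Since $s$ is a constant multiple of $R^{1/4}$, the quantity $nR^{1+D/4}$ is bounded below, as claimed.

### S2.2 Proof of statement 1

Take the Euclidean distance and $D=d$. Condition (b) holds because the density is bounded and $r$ is not identically zero.

A leaf $c$ is a box, so the coordinates remain independent in it. By (H3), $|\operatorname{Cov}(r,x_j\mid c)|\ge\operatorname{Var}(x_j\mid c)/B$ for every $j$. Bessel's inequality gives $\operatorname{Var}(r\mid c)\ge B^{-2}\sum_j\operatorname{Var}(x_j\mid c)$, which is (a). ∎

### S2.3 Proof of statement 2

Take $\varrho(x,x')=|r(x)-r(x')|$ and $D=1$. Condition (a) holds for leaves of any shape once $\kappa\ge2$.

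Let $\nu$ be the law of $r(X)$. By the Hardy–Littlewood maximal inequality, $\sup_{s>0}\nu([z-s,z+s])/s$ is finite for Lebesgue-almost every $z$. Since $\nu$ is not singular, it charges the set of nonzero $z$ with this property. Condition (b) follows for $\kappa$ large enough. ∎

## S3 Proof of Lemma 2

It suffices to treat a fixed $j\in J$. Let $\Psi(x)$ be the vector $x$ with $x_j$ replaced by $g(x)$. Since $g$ is regular, $\Psi$ is a diffeomorphism of $\mathbb R^d$ to which (F2) applies. The image of $p\,dx$ has density $q=(p/|\partial_jg|)\circ\Psi^{-1}$, and
$$|x-x'|\le C|\Psi(x)-\Psi(x')|,\qquad\|\nabla\log q\|_{C^{\beta-2}}\le C.\tag{4}$$

In the coordinates $y=\Psi(x)$, the leaves are boxes with sides $T_j=\delta$ and $T_i=h$ for $i\ne j$. Let $T=\operatorname{diag}(T_i)$, and let $U,V,V'$ be independent and uniform on $[-1/2,1/2]^d$. The center of the leaf of $y$ is distributed as $y+TU$. Thus $\bar K_g$ becomes the operator
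$$\mathcal Kf(y)=\mathbb E\big[\omega(y)f(y+T(U+V))\big],\qquad\omega(y)=\frac{q(y+T(U+V))}{\mathbb E[q(y+T(U+V'))\mid U]}.\tag{5}$$

By (4), the function $y\mapsto\log q(y+z')-\log q(y+z)$ is bounded in $C^{\beta-2}$, uniformly over $|z|,|z'|\le1$. As $1/\omega$ is an average of exponentials of such functions, (F1) gives $\|\omega\|_{C^{\beta-2}}\le C$.

Let $m_i(y)=T_i\,\mathbb E[\omega(y)(U_i+V_i)]$ be the mean displacement along coordinate $i$. The term in $U_i$ vanishes, because $\mathbb E[\omega\mid U]=1$. Integrating by parts in $V_i$ gives
$$m_i(y)=T_i^2\,\mathbb E\Big[\Big(\frac18-\frac{V_i^2}2\Big)\,\omega(y)\,\partial_i\log q\big(y+T(U+V)\big)\Big].$$
Hence $\|m_i\|_{C^{\beta-2}}\le CT_i^2$. Since $\bar K_gg-g=m_j\circ\Psi$, the first inequality follows.

Now let $f=u\circ\Psi^{-1}$ and $\zeta=T(U+V)$, so that $|\zeta|\le h$. By Taylor's formula,
$$\mathcal Kf(y)-f(y)=\sum_im_i(y)\,\partial_if(y)+\mathbb E\Big[\omega(y)\int_0^1(1-\lambda)\,\zeta^\top D^2f(y+\lambda\zeta)\,\zeta\,d\lambda\Big].$$
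Both terms have $C^{s-2}$ norm at most $Ch^2\|\nabla f\|_{C^{s-1}}$. We conclude with the chain rule and (F2). ∎

## S4 Proof of Theorem 3

### S4.1 Stability with respect to the encoded feature

The actual encoded feature is noisy and discontinuous, so Lemma 2 does not apply to it. The next lemma shows that a layer amplifies such noise by at most a constant factor, however thin its leaves are.

Call $e:\Omega\to\mathbb R$ a *$t$-boundary term* if $|e|\le t$ everywhere and $e=0$ on $\Omega_t$. It is then a $t'$-boundary term for every $t'\ge t$. When $\Omega=\mathbb R^d$, all boundary terms vanish.

**Lemma S2.** *Assume (H1) and (H2), and let $A\ge1$. Let $g=r+u$ be regular, with $|u|\le A\delta$. Let $Z=g+e+w$ on $\Omega$, where $e$ is a $t$-boundary term and $w\in L^2(\mu)$. Then*
$$K_Zr=\bar K_gr+e'+w',$$
*where $e'$ is a $t'$-boundary term with $t'=C_A(t+h)$, and $\|w'\|\le C_A\|w\|$.*

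*Proof.* **An identity.** Let $\varphi(z)$ be $z$ minus the midpoint of the interval containing $z$ in the grid of mesh $\delta$. Then $|\varphi|\le\delta/2$, and $\mathbb E_\Theta\varphi(z)=0$ for each $z$. Put
$$\psi_Z=\varphi(Z)-u,\qquad\psi_g=\varphi(g)-u.$$
Both functions are bounded by $2A\delta$.

We have $r=(Z-\varphi(Z))+\psi_Z-e-w$, and the first term is constant on each leaf. Applying $P_Z-I$ and averaging over $\Theta$ gives
$$K_Zr-r=u+\mathbb E_\Theta P_Z\psi_Z+(I-K_Z)(e+w).$$
In the same way, $\bar K_gr-r=u+\mathbb E_\Theta\bar P_g\psi_g$. Therefore
$$K_Zr-\bar K_gr=\Gamma+(I-K_Z)e+(I-K_Z)w,\qquad\Gamma=\mathbb E_\Theta\big[P_Z\psi_Z-\bar P_g\psi_g\big].$$

Let $e'$ equal $\Gamma+(I-K_Z)e$ outside $\Omega_{t'}$, and zero on $\Omega_{t'}$. Then $|e'|\le4A\delta+2t\le t'$. Also $\|(I-K_Z)w\|\le2\|w\|$. It remains to bound $K_Ze$ and $\Gamma$ in $L^2(\Omega_{t'},\mu)$.

By (4), we can take $C_A$ so large that, for $x\in\Omega_{t'}$ and $x'\in\mathbb R^d$,
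$$\max_{i\ne j}|x_i'-x_i|\le h\ \text{ and }\ |g(x')-g(x)|\le2(t+\delta)\quad\Longrightarrow\quad x'\in\Omega_t.\tag{6}$$

**The term $K_Ze$.** Let $x\in\Omega_{t'}$, and let $x'$ be a point of the same leaf with $e(x')\ne0$. By (6), $|g(x')-g(x)|>2(t+\delta)$. On the other hand, $|Z(x')-Z(x)|\le\delta$ and $e(x)=0$. It follows that $|w(x)|+|w(x')|\ge t\ge|e(x')|$. Hence $|K_Ze|\le|w|+K_Z|w|$ on $\Omega_{t'}$, and the right side has norm at most $2\|w\|$.

**The term $\Gamma$.** Fix $\Theta$ and $x\in\Omega_{t'}$. Let $c$ be the leaf of $x$ for the feature $g$. Let $c'\subset\Omega$ be defined by the same grid intervals, with $Z$ in place of $g$. Define
$$\mathcal N(x)=\Big\{x':\ \max_{i\ne j}|x_i'-x_i|\le h,\ |g(x')-g(x)|\le2\delta\Big\}.$$
By (6), $c\subset\mathcal N(x)\subset\Omega_t$.

In the coordinates $\Psi$, these sets are boxes of comparable volumes, and $\log q$ is Lipschitz by (4). Thus $\mu(\mathcal N(x))\le C\mu(c)$. For the same reason, $\mathcal N(x)$ and $\mathcal N(x')$ have comparable masses under $p\,dx$ when $x'\in\mathcal N(x)$, and this relation is symmetric. Let $\bar w(x)$ be the mean of $|w|$ over $\mathcal N(x)$. Jensen's inequality and Fubini's theorem then give
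$$\|\bar w\,\mathbf 1_{\Omega_{t'}}\|\le C\|w\|.\tag{7}$$

Let $H_\Theta$ be the set of points at which $Z$ and $g$ fall in different grid intervals. For $x'\in\Omega_t$,
$$\mathbb P(x'\in H_\Theta\mid j)\le|w(x')|/\delta.\tag{8}$$

Suppose that $x\notin H_\Theta$, so that $c'$ is the leaf of $x$ for $Z$. Put $a=\bar P_g\psi_g(x)$ and $a'=P_Z\psi_Z(x)$. Since $\int_{c'}(\psi_Z-a')\,d\mu=0$,
$$\mu(c)(a-a')=\int_{c\cap c'}(\psi_g-\psi_Z)\,d\mu+\int_{c\setminus c'}(\psi_g-a')\,d\mu-\int_{c'\setminus c}(\psi_Z-a')\,d\mu.$$
On $c\cap c'$ we have $\psi_g-\psi_Z=-w$. Moreover $|a-a'|\le4A\delta$, whether or not $x\in H_\Theta$. So for almost every $x\in\Omega_{t'}$,
$$|P_Z\psi_Z-\bar P_g\psi_g|(x)\le4A\delta\,\mathbf 1_{x\in H_\Theta}+C\bar w(x)+4A\delta\min\Big(1,\frac{\mu(c\,\triangle\,c')}{\mu(c)}\Big).\tag{9}$$
By (7) and (8), the first two terms have norm at most $C_A\|w\|$ after averaging over $\Theta$. For the last term, we split $c\,\triangle\,c'$ according to the set $E=\{|w|>\delta\}$.

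*Points outside $E$.* If $x'\in c'\setminus E$, then $|g(x')-g(x)|\le2\delta+t$. By (6), $e(x')=0$, and so $x'\in\mathcal N(x)$. Thus $(c\,\triangle\,c')\setminus E\subset\mathcal N(x)\cap H_\Theta$. By (8),
$$\mathbb E\Big[\delta\,\frac{\mu((c\,\triangle\,c')\setminus E)}{\mu(c)}\ \Big|\ j\Big]\le C\bar w(x),$$
and (7) applies.

*Points of $E$.* For fixed $\Theta$, the sets $c$ are disjoint, and so are the sets $c'$. Using $\min(1,z)^2\le z$,
$$\int_{\Omega_{t'}}\delta^2\min\Big(1,\frac{\mu((c\cup c')\cap E)}{\mu(c)}\Big)^2d\mu\le\delta^2\sum_c\mu\big((c\cup c')\cap E\big)\le2\delta^2\mu(E)\le2\|w\|^2.$$

Averaging (9) over $\Theta$ and applying Minkowski's inequality gives $\|\Gamma\mathbf 1_{\Omega_{t'}}\|\le C_A\|w\|$. ∎

### S4.2 A bound for general meshes

Let $m=\lfloor\beta/2\rfloor$. For $1\le k\le\min(\ell,m)$, define
$$b_{\ell,1}=\delta_\ell^2,\qquad b_{\ell,k}=h_\ell^2\,b_{\ell-1,k-1}\quad(k\ge2).$$
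This is the size, after layer $\ell$, of the error created by layer $\ell-k+1$.

**Proposition S3.** *Assume (H1)–(H3) and $n\ge\max(L,3)$. Suppose that, for all admissible $k$,*

- *(M1) $h_1\le\dots\le h_L$, and $\delta_\ell h_\ell^{d-1}=v$ for every $\ell$;*
- *(M2) $b_{\ell,k}\le\delta_{\ell+1}$ for $\ell<L$;*
- *(M3) $b_{\ell,k}\,h_{\ell+1}^{\beta-2k}\le\varepsilon$ for $\ell<L$, and $b_{L,k}\le\varepsilon$.*

*There is $C_0=C_0(d,\beta,B)$ such that, if $t:=C_0^Lh_L\le1$, then*
$$R_t(\hat r_L)\le C_0^L\,\eta^2,\qquad\text{where }\ \eta^2=\varepsilon^2+\frac{L(\log n)^{d+2}}{nv}+\frac1M.$$

*Proof.* We show by induction that, on $\Omega$,
$$\hat r_\ell=r+\sum_{k\le\min(\ell,m)}u_{\ell,k}+e_\ell+w_\ell,\tag{10}$$
where the $u_{\ell,k}$ are deterministic functions on $\mathbb R^d$, $e_\ell$ is a $C_1^\ell h_\ell$-boundary term, and
$$\|u_{\ell,k}\|_{C^{\beta-2k}}\le A^kb_{\ell,k},\qquad(\mathbb E\|w_\ell\|^2)^{1/2}\le C_1^\ell\eta.$$
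The constants $A$, $\Lambda$ (introduced below), $C_1$ and $C_0$ are chosen large enough, in this order. They depend only on $(d,\beta,B)$.

**First layer.** Let $K$ and $\bar K$ be the operators of the first layer on $\Omega$ and on $\mathbb R^d$. Set
$$u_{1,1}=\bar Kr-r,\qquad e_1=Kr-\bar Kr,\qquad w_1=\hat r_1-Kr.$$
Lemma 2, with $J=\{1\}$ and $g(x)=x_1$, bounds $u_{1,1}$. The function $e_1$ vanishes on $\Omega_{h_1}$, and $|e_1|\le Ch_1$ because $r$ is Lipschitz. Lemma S1 bounds $w_1$.

**Smoothing the error.** Assume (10) for some $\ell<L$. Write $h=h_{\ell+1}$ and $\delta=\delta_{\ell+1}$. By (M1), $\delta_i\le h_1\le h$ for all $i$, so $b_{\ell,k}\le h^{2k}$. As $C_0\ge\Lambda$, we have $\Lambda h\le1$. Define
$$\tilde u_k=\mathcal S_{\Lambda h}u_{\ell,k},\qquad u=\sum_k\tilde u_k,\qquad g=r+u.$$
By (F3),
$$\|u\|_{C^\beta}\le C\sum_kA^kb_{\ell,k}(\Lambda h)^{-2k}\le C\sum_{k\le m}A^k\Lambda^{-2k}\le\frac1{2B}$$
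for $\Lambda$ large enough. Hence $g$ is regular. By (F3), (M2) and (M3),
$$|u|\le C\delta,\qquad|u_{\ell,k}-\tilde u_k|\le Cb_{\ell,k}h^{\beta-2k}\le C\varepsilon.$$
The encoded feature is therefore $Z=\hat r_\ell=g+e_\ell+w$, with $\|w\|\le\|w_\ell\|+C\varepsilon$.

**Applying the layer.** Condition on the first $\ell$ layers, which are independent of block $\ell+1$. We have $|Z-r-w|\le C$, so Lemmas S1 and S2 both apply. They give
$$\hat r_{\ell+1}=\bar K_gr+e_{\ell+1}+w^*,\qquad(\mathbb E\|w^*\|^2)^{1/2}\le C(C_1^\ell+1)\eta,$$
where $e_{\ell+1}$ is a $C(C_1^\ell+1)h$-boundary term.

By (1),
$$\bar K_gr-r=(\bar K_gg-g)+\sum_k(\tilde u_k-\bar K_g\tilde u_k).$$
Set $u_{\ell+1,1}=\bar K_gg-g$, and $u_{\ell+1,k+1}=\tilde u_k-\bar K_g\tilde u_k$ for $k<m$. For these $k$ we have $\beta-2k\ge2$. Lemma 2 and (F3) give
$$\|u_{\ell+1,1}\|_{C^{\beta-2}}\le C'\delta^2,\qquad\|u_{\ell+1,k+1}\|_{C^{\beta-2k-2}}\le C'h^2A^kb_{\ell,k},$$
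where $C'$ depends on neither $A$ nor $\Lambda$. These are the required bounds once $A\ge C'$.

If $\ell\ge m$, the term $k=m$ remains. Since $\beta-2m<2$, Lemma 2 with $s=2$ and (F3) give
$$|\tilde u_m-\bar K_g\tilde u_m|\le Ch^2\|\tilde u_m\|_{C^2}\le Cb_{\ell,m}h^{\beta-2m}\le C\varepsilon.$$
We add this term, when present, to $w^*$ to form $w_{\ell+1}$. For $C_1$ large enough, (10) holds at level $\ell+1$.

Finally, $e_L=0$ on $\Omega_t$, and $\sum_k|u_{L,k}|\le C\varepsilon$ by (M3). The bound follows. ∎

### S4.3 Proof of statement 1: fixed depth

Let $a_\ell=1-(1-1/d)^\ell$, so that $a_0=0$ and $a_L=1/d_L$. Take
$$v=n^{-1/(1+4a_L)},\qquad\delta_\ell=v^{a_\ell},\qquad h_\ell=v^{a_\ell-a_{\ell-1}},\qquad\varepsilon=\delta_L^2.$$
The differences $a_\ell-a_{\ell-1}=(1-1/d)^{\ell-1}/d$ decrease, and $(d-1)(a_\ell-a_{\ell-1})=1-a_\ell$. So (M1) holds.

Since $\delta_\ell=h_\ell\delta_{\ell-1}$, we have $b_{\ell,k}=\delta_\ell^2$ for all $k$. Condition (M2) follows from $\delta_\ell\le h_{\ell+1}$. For (M3), note that $\beta-2k\ge2(L-\ell)$, so
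$$b_{\ell,k}h_{\ell+1}^{\beta-2k}\le\delta_\ell^2\,h_{\ell+1}^{2(L-\ell)}\le\delta_\ell^2\,h_{\ell+1}^2\cdots h_L^2=\varepsilon.$$

The mesh $h_L$ is a negative power of $n$. For large $n$, Proposition S3 thus applies with $t\le t_n:=h_L^{1/2}$. We conclude by noting that $\varepsilon^2=1/(nv)=n^{-4/(4+d_L)}$. ∎

### S4.4 Proof of statement 2: growing depth

Since $2<\beta<2d$, we can fix $\theta>1$ such that
$$\theta^m\le\min\Big(2,\ \frac{2d-2}{\beta-2}\Big).$$
Let $h=n^{-1/(2\beta+d)}$ and $\kappa_*=h^{-(\beta-2)/(2d-2)}$. Put $\kappa_1=1$ and $\kappa_\ell=\min(\exp(\theta^\ell),\kappa_*)$ for $\ell\ge2$. Take
$$h_\ell=h\kappa_\ell,\qquad\delta_\ell=h\kappa_\ell^{1-d}.$$
Let $L$ be the smallest integer such that $\kappa_{L-m+1}=\kappa_*$. Then $L=O(\log\log n)$, and (M1) holds with $v=h^d$. The largest mesh $h_L=h^{(2d-\beta)/(2d-2)}$ is a negative power of $n$.

Let $\ell<L$, $k\le\min(\ell,m)$ and $i=\ell-k+1$. As $\ell+1\le i+m$, we have $\kappa_{\ell+1}\le C\kappa_i^{\theta^m}$, the constant being needed only for $i=1$. Also $b_{\ell,k}\le\delta_i^2h_{\ell+1}^{2k-2}$. By the choice of $\theta$,
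$$\frac{b_{\ell,k}}{\delta_{\ell+1}}\le h\Big(\frac{\kappa_{\ell+1}}{\kappa_i^2}\Big)^{d-1}\le Ch,\qquad b_{\ell,k}h_{\ell+1}^{\beta-2k}\le h^\beta\kappa_i^{2-2d}\kappa_{\ell+1}^{\beta-2}\le Ch^\beta.$$
Moreover $b_{L,k}\le h^2\kappa_*^{2-2d}=h^\beta$. So (M2) and (M3) hold for large $n$, with $\varepsilon=Ch^\beta$.

The factor $C_0^L$ is at most a power of $\log n$. Proposition S3 therefore applies with $t\le t_n:=h_L^{1/2}$. We conclude by noting that $h^{2\beta}=1/(nv)=n^{-2\beta/(2\beta+d)}$. ∎

## S5 Proofs of Corollaries 4 and 5

The logistic law has exponential tails, and all derivatives of positive order of its log-density are bounded. Independent logistic coordinates thus satisfy (H1) for every $\beta$, with $\Omega=\mathbb R^d$.

### S5.1 Proof of Corollary 4

The cascade of Definition 1 is honest. For $\beta<2d$, Theorem 3 attains every exponent below $2\beta/(2\beta+d)$. For $\beta\ge2d$, apply it with a smoothness $\beta'<2d$ close to $2d$, enlarging $B$ if needed. This attains every exponent below $4/5$.

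Conversely, Lemma 1 excludes exponents above $4/5$. By Stone's lower bound [18], no estimator has worst-case squared error of smaller order than $n^{-2\beta/(2\beta+d)}$ on a $C^\beta$ ball, under Gaussian noise and a design density bounded above and below on a cube. This bound applies to $\mathcal F$, which contains $x_1+\dots+x_d+f$ whenever $\|f\|_{C^\beta}\le1/2$. ∎

### S5.2 Proof of Corollary 5

**Statement 1.** The vector $S$ has independent logistic coordinates. The inverse map $s\mapsto x(s)$ has bounded derivatives of all orders, and $0<dx_j/ds_j\le1/4$. The new regression function $r(x(s))+(B+1)\sum_js_j$ thus has all its first partial derivatives at least $1$. It satisfies (H2) with a constant depending only on $(d,\beta,B)$. Theorem 3 applies with $\Omega=\mathbb R^d$, and subtracting the trend does not change the error.

**Statement 2.** Call a cube $Q$ of the partition, with center $x_Q$, *good* if $|\partial_1r(x_Q)|\ge k^{-1/2}$. For large $k$, the other cubes lie in $\{|\partial_1r|\le2k^{-1/2}\}$, and this set has probability at most $\gamma/2$.

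Let $Q$ be good, and let $r_Q$ be the first-order Taylor polynomial of $r$ at $x_Q$. Let $\chi$ be smooth, equal to $1$ on $[-1/2,1/2]^d$ and supported in $[-1,1]^d$. The function
$$\tilde r(x)=r_Q(x)+\chi\big(k(x-x_Q)\big)\,(r-r_Q)(x)$$
equals $r$ on $Q$, and $|\nabla\tilde r-\nabla r(x_Q)|\le C/k$ on $\mathbb R^d$. For large fixed $k$, (H1)–(H3) therefore hold on $\Omega=Q$, with constant $p$ and a larger $B$.

The number of observations in a leaf $c\subset Q$ is binomial with parameter $k^{-d}\mu(c\mid Q)$. This only replaces $N$ by $Nk^{-d}$ in Lemma S1, so the bounds of Theorem 3 hold in each good cube. Remove from these cubes fixed margins of total probability at most $\gamma/2$. Since $t_n\to0$, the result follows by summing over the cubes. ∎

## S6 Proof of Proposition 6

We work with the inputs $S$, for which (H1) and (H2) hold on $\mathbb R^d$. The regression function, still denoted by $r$, is bounded in $C^\beta$.

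For $\tau\in[-1,1]$, let $\Phi_x(\tau)$ be the value $\mathcal Kr(x)$ given by (5), with $T=\tau I$ and $q$ the density of $S$. For $\tau>0$, this is the population forest of mesh $\tau$. The function $\Phi_x$ is even, because $(U,V,V')$ is symmetric. It is bounded in $C^\beta([-1,1])$ uniformly in $x$, because all derivatives of positive order of $\log q$ are bounded. Taylor's formula gives, uniformly in $x$,
$$\Phi_x(\tau)=r(x)+\sum_{k=1}^{F-1}\lambda_k(x)\tau^{2k}+O(|\tau|^\beta).$$

Let $c_1,\dots,c_F$ solve the Vandermonde system $\sum_ic_i\,i^{2k}=\mathbf 1_{k=0}$, $0\le k<F$. Then $|\sum_ic_i\Phi_x(ih)-r(x)|\le Ch^\beta$. By Lemma S1, the encoded features $Z_1,\dots,Z_F\in[0,1]$ satisfy
$$\mathbb E\Big\|\sum_ic_iZ_i-r\Big\|^2\le C\Big(h^{2\beta}+\frac{(\log n)^{d+2}}{nh^d}\Big).$$

Condition on the first layer, and let $P$ be the orthogonal projection onto functions constant on the leaves of the second-layer tree. Replacing $(Z_i)$ by the center of its cube changes $\sum_ic_iZ_i$ by at most $Ch^\beta$, and produces such a function. Hence
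$$\|Pr-r\|\le\Big\|\sum_ic_iZ_i-r\Big\|+Ch^\beta.$$

The tree has at most $Ch^{-F\beta}\le Ch^{-d}$ leaves. As the labels are bounded, the argument leading to (2) gives $\mathbb E\|\hat r-Pr\|^2\le C/(nh^d)$. Since $h^{2\beta}=1/(nh^d)=n^{-2\beta/(2\beta+d)}$, the result follows. ∎
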